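# Limits of Universal Lower Bounds for Causal Structure Learning with Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC), and the remaining ambiguity must be removed by interventions. Porwal, Srivastava and Sinha showed that every DAG in an MEC with $n$ nodes and $r$ maximal undirected cliques needs between $(n-r)/2$ and $n-r$ single-node interventions. We show that no comparable result is possible once the experimenter also knows facts of the form "$u$ is a cause of $w$". Our main result is that it is NP-hard to tell whether such knowledge leaves their lower bound intact up to a factor $1-\varepsilon$, or lets some consistent DAG be oriented with $n^\varepsilon$ interventions. This holds even when $n-r=\Omega(n)$. Unless FPT = W[1], every universal lower bound computable in polynomial time grows arbitrarily slowly on some instances where all consistent DAGs need $n^{1-\varepsilon}$ interventions. We also determine exactly how far apart the easiest and the hardest consistent DAG can be. In contrast, the cost of the hardest one can still be approximated within a factor of two. Finally, we extend our results to multi-node interventions.

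## 1 Introduction

A causal Bayesian network describes a collection of random variables by a DAG whose edges stand for direct causal influence (Pearl, 2009). The joint distribution identifies this DAG only up to its MEC, which is represented by a partially directed *essential graph* (Andersson et al., 1997). The undirected edges are oriented by *interventions*, in which chosen variables are randomized. Interventions are expensive, so one would like to know in advance how many will be needed. The basic case is that of *atomic* interventions, which target one node each.

An experimenter seldom starts from the MEC alone. Earlier trials or domain expertise often establish that one variable affects another, without revealing the path by which it does so. Such *background knowledge* shrinks the MEC to the subclass of DAGs consistent with it (Meek, 1995; Borboudakis and Tsamardinos, 2012; Fang et al., 2022). Fewer interventions may then suffice, so lower bounds proved for the whole MEC no longer apply.

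**Universal Lower Bounds.** Squires et al. (2020) call a lower bound on the number of interventions *universal* if it holds whichever candidate DAG is the true one, and however the interventions are chosen. Porwal et al. (2022) proved the universal lower bound $\lceil (n-r)/2\rceil$, where $n$ is the number of nodes and $r$ is the number of maximal cliques in the undirected part of the essential graph. This bound is easy to compute. It is also within a factor of two of the truth for every DAG in the MEC.

In this work we ask how much of this survives background knowledge. Let $\nu(D)$ be the least number of atomic interventions that single out $D$ among the consistent DAGs, and put

$$\lambda=\min_D \nu(D),\qquad \Lambda=\max_D \nu(D),$$

where $D$ ranges over the consistent DAGs. Then $\lambda$ is the best possible universal lower bound. As in the works above, we assume that there are no hidden confounders, selection bias or feedback, and that samples are unlimited.

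### 1.1 Our Contributions and Organization of the Paper

We prove that, under standard complexity assumptions, no efficiently computable universal lower bound tracks $\lambda$ (Section 3). It is NP-hard to distinguish $\lambda\le n^\varepsilon$ from $\lambda\ge(1-\varepsilon)(n-r)/2=\Omega(n)$. Unless FPT = W[1], every polynomial-time universal lower bound is at most $\log\log n$ on arbitrarily large instances with $\lambda\ge n^{1-\varepsilon}$. Here $\log\log n$ can be replaced by any computable, nondecreasing, unbounded function. These results hold even for MECs without v-structures.

On the other hand, one can decide whether $\lambda\le q$ in time $n^{O(q)}$ (Section 3.1). Under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a constant factor, even for distinguishing $\lambda\le q$ from $\lambda\ge n^{1-\varepsilon}$.

We then give an unconditional limit (Section 3.2). If the knowledge names $t$ distinct causes, then $\lambda\ge(n-r-t)/2$ and $\Lambda\le2\lambda+t$. Both inequalities are attained for every $\lambda\ge1$ and $t\ge0$.

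The obstacle is universality itself. In Section 4 we define a polynomial-time computable parameter $r_{\mathcal K}$, equal to $r$ when there is no knowledge, such that $(n-r_{\mathcal K})/2\le\Lambda\le n-r_{\mathcal K}$.

Section 5 treats interventions on up to $n^\varepsilon$ nodes. There it is NP-hard to tell whether one intervention suffices for some consistent DAG, or all of them need $\Omega(n^{1-\varepsilon})$. Two proofs are deferred to the appendix.

### 1.2 Related Work

Without background knowledge, Choo et al. (2022) showed that $\nu(D)$ is the vertex cover number of the covered edges of $D$, and pointed out that $\lambda$ is the strongest possible universal lower bound. They also determined the cost for multi-node interventions up to an additive one. Choo et al. (2023) showed that $\Lambda\le2\lambda$ in an MEC and that equality can occur. Their paper studies advice that may be wrong, and which therefore does not shrink the class. Our Lemma 3 and Proposition 15 adapt arguments of Chickering (1995) and Choo et al. (2022).

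Fang et al. (2022) introduced the clause representation of knowledge that we use, and showed that consistency can be checked in polynomial time. Known hardness results for background knowledge concern counting the consistent DAGs (Wienöbst et al., 2023) or models with latent variables (arXiv:2612.24476). We know of no earlier work on universal lower bounds in this setting.

The ordering constraints in our construction are known in scheduling as AND/OR precedence constraints (Möhring et al., 2004). Section 4 builds on the clique-block shared-parents (CBSP) orderings of Porwal et al. (2022). Its recursion over maximal cliques follows Bouchitté and Todinca (2001) and Wienöbst et al. (2023).

## 2 Preliminaries

**Graphs.** We write $\mathrm{pa}_D(v)$ and $\mathrm{ch}_D(v)$ for the parents and children of $v$ in a DAG $D$. For a node or set $X$, $N(X)$ is the set of its neighbours outside $X$, and $N[X]=X\cup N(X)$. A *v-structure* is an induced subgraph $a\to c\leftarrow b$.

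The undirected edges of an essential graph form a chordal graph on all $n$ nodes. We let $r$ be its number of maximal cliques, counting isolated nodes. The DAGs in the MEC are obtained by orienting this chordal graph without cycles or v-structures (Andersson et al., 1997). Such orientations are exactly those induced by orderings in which the earlier neighbours of each node form a clique. A *split graph* is a graph whose nodes can be partitioned into a clique and an independent set. Split graphs are chordal.

An edge $x\to y$ is *covered* if $\mathrm{pa}_D(y)=\mathrm{pa}_D(x)\cup\{x\}$. Reversing a covered edge gives a DAG in the same MEC (Chickering, 1995).

**Background knowledge.** An *ancestral constraint* says that $u$ is an ancestor of $w$. When $u$ and $w$ are adjacent it just says $u\to w$, and we call it *direct*. A *clause* $(u,A)$, where $A\subseteq N(u)$, says that $u$ has a child in $A$. We call $u$ its *tail* and the members of $A$ its *heads*.

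**Theorem 1** (Fang et al., 2022, Theorem 3 and the discussion following it). *Given an essential graph and distinct nodes $u,w$, one can compute in polynomial time a set $A\subseteq N(u)$ such that, in every DAG of the MEC, $u$ is an ancestor of $w$ if and only if $u$ has a child in $A$.*

Clauses can therefore express ancestral constraints. They can also express their negations, using $(z,\{u\})$ for all $z\in A$. Our positive results allow arbitrary clauses, while our negative results use only ancestral constraints.

An *instance* is an essential graph $G$ together with a set $\mathcal K$ of clauses. A DAG is *consistent* if it lies in the MEC and satisfies $\mathcal K$. We assume that a consistent DAG exists.

**Interventions.** An intervention is a set of nodes. It *cuts* an edge if it contains exactly one of its endpoints. Given observational data and a set $\mathcal I$ of interventions, two DAGs in an MEC are indistinguishable if and only if they agree on every edge cut by a member of $\mathcal I$ (Hauser and Bühlmann, 2012, Theorem 10).

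We say that $\mathcal I$ *orients* a consistent DAG $D$ if it distinguishes $D$ from every other consistent DAG. Thus $\nu(D)$ is the least number of atomic interventions that orient $D$. A *universal lower bound* is a function $L$ of the instance such that $L\le\lambda$ on every instance.

We may assume that $G$ is undirected and chordal. To see this, discard each clause that is satisfied by a directed edge of $G$. From the other clauses, remove the heads that are parents of the tail in $G$. Then delete the directed edges. This preserves $n$ and $r$ and creates no new tails. It also gives a bijection between consistent DAGs that preserves which sets orient them. We make this assumption from now on.

**Definition 2 (Free edge).** A covered edge $x\to y$ of a consistent DAG $D$ is *free* if reversing it gives a consistent DAG. Equivalently, every clause with tail $x$ has a head in $\mathrm{ch}_D(x)\setminus\{y\}$.

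The tail of a covered edge is the last parent of its head, so at most one covered edge enters each node. Since $D$ is acyclic, the free edges form a forest. The next lemma is proved in Appendix A.

**Lemma 3.** *If $D\ne D'$ are consistent, then some free edge of $D$ is reversed in $D'$. Consequently, $\mathcal I$ orients $D$ if and only if every free edge of $D$ is cut by a member of $\mathcal I$. In particular, $\nu(D)$ is the vertex cover number of the forest of free edges.*

## 3 Hardness of Universal Lower Bounds

Our main technical result encodes the clique number of a graph in $\lambda$. The hardness results (Theorem 8 and Corollary 9) follow from it by a choice of parameters.

**Theorem 4.** *Let $\Gamma$ be a $k$-partite graph with $k\ge2$ parts of $m$ vertices each, let $\omega$ be its clique number, and let $\rho\ge km$ be an integer. In time polynomial in $\rho$ one can construct an instance, consisting of a split graph and ancestral constraints, such that:*

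1. *$n-r=2k(m+\rho)$ and $n\le6km\rho$.*
2. *If $\omega=k$, then some consistent DAG has at most $4k$ free edges, so $\lambda\le4k$.*
3. *$\lambda\ge\rho(k-\omega)$.*

It is convenient to describe the construction in terms of orderings of a single clique.

**Definition 5 (Requirement).** A *requirement* on a set $Z$ is a pair $\langle u,A\rangle$ with $u\in Z$ and $\emptyset\ne A\subseteq Z\setminus\{u\}$. An ordering of $Z$ *meets* it if $u$ precedes at least one node of $A$. Given a set of requirements, an ordering is *valid* if it meets all of them.

For example, take the single requirement $\langle p,\{p',a\}\rangle$. The nodes $p$ and $p'$ can be exchanged in the ordering $p,p',a$, but not in the ordering $a,p,p'$. So the position of $a$ decides whether $p\to p'$ is free. In our construction, a few such choices control almost all covered edges.

**Observation 6.** *For any set of requirements on $Z$ that has a valid ordering, there is an instance with the following properties. It consists of a split graph and ancestral constraints. It has one node outside $Z$ for each requirement with $|A|\ge2$, and $n-r=|Z|-1$. Its consistent DAGs correspond bijectively to the valid orderings. The free edges are the pairs of consecutive nodes whose exchange leaves the ordering valid.*

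*Proof.* Make $Z$ a clique. A requirement with $|A|=1$ is a direct constraint. For every other requirement $\langle u,A\rangle$, add a new node $w$ with $N(w)=A$, and constrain every node of $A\cup\{u\}$ to be an ancestor of $w$. The maximal cliques are $Z$ and the sets $N[w]$, so $n-r=|Z|-1$.

In a consistent DAG all edges at $w$ point into $w$, so the DAG is determined by an ordering of $Z$. Conversely, any ordering of $Z$ followed by the new nodes gives a DAG without v-structures. In that DAG, $u$ is an ancestor of $w$ exactly when $u$ precedes a node of $A$. This gives the bijection.

No edge into a new node can be reversed consistently. An edge inside $Z$ is covered exactly when its endpoints are consecutive, and reversing it exchanges them. ∎

*Proof of Theorem 4.* Write the vertices of $\Gamma$ as $(j,v)$, where $j\in[k]$ is the part and $v\in[m]$. Let $M=2\rho k$.

*Construction.* The set $Z$ contains two nodes $a_{j,v}$ and $b_{j,v}$ for each vertex of $\Gamma$, *test nodes* $p_1,\dots,p_M$, and a *gate* $g$, also written $p_{M+1}$. The test node $p_i$ belongs to part $j(i)=\lceil i/(2\rho)\rceil$, so each part has $2\rho$ test nodes. The requirements are:

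- **R1.** $\langle a_{j,v},\{a_{j,v+1}\}\rangle$ and $\langle b_{j,v+1},\{b_{j,v}\}\rangle$, for all $j$ and all $v<m$.
- **R2.** $\langle p_i,\{g\}\rangle$, for all $i\le M$.
- **R3.** $\langle g,\{a_{j,v},b_{j,v},a_{j',v'},b_{j',v'}\}\rangle$, for all non-adjacent vertices $(j,v)$ and $(j',v')$ with $j<j'$.
- **R4.** $\langle p_i,\{p_{i+1},a_{j(i),v},b_{j(i),v}\}\rangle$, for all $i\le M$ and all $v\in[m]$.

A valid ordering exists: list $p_1,\dots,p_M,g$, and then the remaining nodes in accordance with R1. Apply Observation 6. Then $n-r=2km+M=2k(m+\rho)$. Since $\rho\ge km\ge2$,

$$n\le 2km+2\rho k+1+\tfrac12k^2m^2+2\rho km\le6km\rho .$$

This proves item 1.

Given an ordering of $Z$, call the vertex $(j,v)$ *active* if both $a_{j,v}$ and $b_{j,v}$ precede $g$. Then R3 says precisely that active vertices in different parts are adjacent.

*Proof of item 2.* Let $\{(j,\alpha_j):j\in[k]\}$ be a clique of $\Gamma$. Order $Z$ by concatenating the following runs:

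- for each $j$, the run $a_{j,1},\dots,a_{j,\alpha_j}$ and the run $b_{j,m},\dots,b_{j,\alpha_j}$;
- the run $p_1,\dots,p_M,g$;
- for each $j$, the run $a_{j,\alpha_j+1},\dots,a_{j,m}$ and the run $b_{j,\alpha_j-1},\dots,b_{j,1}$, either of which may be empty.

R1 and R2 hold. R4 holds because $p_i$ precedes $p_{i+1}$. The active vertices are exactly the $(j,\alpha_j)$, so R3 holds as well.

Exchanging two consecutive nodes in a run of $a$'s or $b$'s violates R1. Exchanging $p_i$ and $p_{i+1}$ violates R4 for $v=\alpha_{j(i)}$, because $a_{j(i),v}$ and $b_{j(i),v}$ both precede $p_i$. So free edges occur only between runs. There are at most $4k+1$ runs, and hence at most $4k$ free edges.

*Proof of item 3.* Take any valid ordering. Choose one active vertex from each part that has one. By R3 these vertices form a clique, so at least $k-\omega$ parts have no active vertex.

Let $p_i$ be a test node of such a part. By R2 it precedes $g$. Suppose that it is not immediately before $g$, and exchange it with its successor. The exchange can only violate requirements whose first entry is $p_i$. It leaves $p_i$ before $g$, so R2 still holds. For every $v$, one of $a_{j(i),v}$ and $b_{j(i),v}$ comes after $g$, so R4 still holds. Hence the edge from $p_i$ to its successor is free.

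Only one node is immediately before $g$, so there are at least $2\rho(k-\omega)-1$ free edges. Each node lies on at most two of them. By Lemma 3, the corresponding DAG needs at least $\rho(k-\omega)$ atomic interventions. ∎

We combine this with the following known results. Throughout, $f$ denotes an arbitrary computable function.

**Theorem 7.** *Fix $\delta\in(0,1)$, and let $\Gamma$ range over $k$-partite graphs with parts of size $m$.*

1. *(Feige et al., 1996; Arora et al., 1998.) For some constant $m=m(\delta)$, it is NP-hard to distinguish $\omega=k$ from $\omega\le\delta k$.*
2. *(Lin, 2021.) Unless FPT = W[1], no algorithm distinguishes $\omega=k$ from $\omega\le\delta k$ in time $f(k)\,m^{O(1)}$.*
3. *(Chen et al., 2006.) Unless ETH fails, no algorithm decides whether $\omega=k$ in time $f(k)\,m^{o(k)}$.*

In item 1, the parts are the random strings of a constant-query PCP verifier. Items 2 and 3 are usually stated for an arbitrary graph $H$ on $m$ vertices. To get the form above, join $(j,v)$ to $(j',v')$ when $j\ne j'$ and $vv'$ is an edge of $H$. The resulting clique number is $\min\{k,\omega(H)\}$.

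Call an instance *$\varepsilon$-intact* if

$$\lambda\ \ge\ \max\Big\{(1-\varepsilon)\frac{n-r}{2},\ n^{1-\varepsilon}\Big\}.$$

On such an instance the bound of Porwal et al. is large, and it remains almost valid despite the knowledge.

**Theorem 8.** *Fix $\varepsilon\in(0,1/2)$. The following hold even for split graphs with ancestral constraints, under the promise that exactly one of the two alternatives is true.*

1. *For some $c>0$, it is NP-hard to distinguish instances with $\lambda\le n^\varepsilon$ from $\varepsilon$-intact instances, even when $n-r\ge cn$.*
2. *Unless FPT = W[1], no algorithm, given $q$, distinguishes instances with $\lambda\le q$ from $\varepsilon$-intact instances in time $f(q)\,n^{O(1)}$.*
3. *Unless ETH fails, no algorithm, given $q$, distinguishes $\lambda\le q$ from $\lambda\ge n^{1-\varepsilon}$ in time $f(q)\,n^{o(q)}$.*

*Proof.* Apply Theorem 4 with any integer $\rho\ge\rho_0:=(6km)^{\lceil1/\varepsilon\rceil}$. Then $\rho\ge2m/\varepsilon$ and $\rho\le n\le6km\rho\le\rho^{1+\varepsilon}$. Hence $4k\le n^\varepsilon$ and $\rho\ge n^{1-\varepsilon}$. We obtain three implications.

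- If $\omega=k$, then $\lambda\le4k\le n^\varepsilon$.
- If $\omega<k$, then $\lambda\ge\rho\ge n^{1-\varepsilon}>n^\varepsilon$.
- If $\omega\le\varepsilon k/2$, then the instance is $\varepsilon$-intact, because in addition

$$\frac{\lambda}{(n-r)/2}\ \ge\ \frac{\rho(k-\omega)}{k(m+\rho)}\ \ge\ \Big(1-\frac\varepsilon2\Big)\Big(1-\frac m\rho\Big)\ \ge\ 1-\varepsilon .$$

Now take $\rho=\rho_0$, $q=4k$ and $\delta=\varepsilon/2$. The instance has size polynomial in $km$, so each item follows from the same item of Theorem 7. For item 1, note also that $n-r\ge2k\rho\ge n/(3m)$, where $m$ is constant. ∎

**Corollary 9.** *Assume FPT ≠ W[1], and fix $\varepsilon\in(0,1/2)$. Let $L$ be a universal lower bound computable in polynomial time, and let $\gamma$ be a computable, nondecreasing, unbounded function. Then there are arbitrarily large $\varepsilon$-intact instances on which $L\le\gamma(n)$.*

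*Proof.* Suppose that $L>\gamma(n)$ on all $\varepsilon$-intact instances with $n\ge n_0$. Given $\Gamma$, let $\rho$ be the least integer with $\rho\ge\max\{\rho_0,n_0\}$ and $\gamma(\rho)\ge4k$. Evaluate $L$ on the instance from Theorem 4. This takes time $f(k)\,m^{O(1)}$ for a computable $f$.

If $\omega=k$, then $L\le\lambda\le4k$. If $\omega\le\varepsilon k/2$, then $L>\gamma(n)\ge4k$. This contradicts Theorem 7(2). ∎

Item 1 of Theorem 8 also rules out lower bound arguments that are hard to find but easy to check. Unless NP = coNP, no polynomial-time checkable proof system has polynomial-size proofs of $\lambda>n^\varepsilon$ for all $\varepsilon$-intact instances.

### 3.1 Tightness of the Hardness Result

We now show that $\min\{\lambda,q\}$ is computable in polynomial time for each constant $q$. So the function $\gamma$ in Corollary 9 cannot be replaced by a fixed constant, and the exponent in Theorem 8(3) has the right order.

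**Theorem 10.** *One can decide whether $\lambda\le q$ in time $n^{O(q)}$ times a polynomial in the size of the instance.*

*Proof.* We first recall the greedy method for finding a DAG that satisfies a given set of clauses (cf. Fang et al., 2022). Repeatedly delete a node whose remaining neighbours form a clique and each of whose clauses has an already deleted head. If all nodes are deleted, the reverse order gives a consistent DAG. If a consistent DAG exists, the process never stalls, since the last remaining node in its topological ordering can be deleted.

The algorithm tries every list of at most $2q$ triples $(x,y,y')$ with $y,y'\in N(x)$. For a triple with $y=y'$, it adds the constraint $x\to y$. For a triple with $y\ne y'$, it adds $x\to z$ for every $z\in N(x)\setminus(N(y)\cap N(y'))$. It then looks for a DAG satisfying $\mathcal K$ and the added constraints. It accepts if the DAG found has $\nu\le q$ with respect to $\mathcal K$, which is a vertex cover computation in a forest.

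Suppose that $\nu(D)\le q$ for some consistent $D$. Choosing one free edge out of each node that has one gives a graph of maximum degree at most two. Hence at most $2q$ nodes are tails of free edges. For each such node $x$ we form a triple.

If $x\to y$ is the only free edge out of $x$, take $(x,y,y)$. Otherwise take $(x,y,y')$ for two distinct free edges $x\to y$ and $x\to y'$. In this case $y$ and $y'$ both have parent set $\mathrm{pa}_D(x)\cup\{x\}$, so they are not adjacent. They have no common child, as that would form a v-structure. Therefore $N(y)\cap N(y')=\mathrm{pa}_D(x)\cup\{x\}$, and the added constraints are exactly the edges out of $x$ in $D$.

For this list, $D$ satisfies the added constraints, and they include all its free edges. By Lemma 3 no other consistent DAG satisfies them. So the algorithm finds $D$ and accepts. ∎

### 3.2 Comparison with Known Lower Bounds

Without knowledge, $(n-r)/2\le\lambda\le\Lambda\le n-r$, and so $\Lambda\le2\lambda$. We now determine exactly how these inequalities degrade.

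**Theorem 11.** *If the clauses have $t$ distinct tails, then*

$$\Big\lceil\frac{n-r-t}{2}\Big\rceil\le\lambda\le\Lambda\le n-r,\qquad\text{and hence}\qquad\Lambda\le2\lambda+t .$$

*For all $\ell\ge1$ and $t\ge0$, there is a split graph with $t$ direct constraints, having distinct tails, for which $\lambda=\ell$ and $\Lambda=n-r=2\ell+t$.*

*Proof.* Knowledge never increases $\nu$, so the upper bound is that of Porwal et al. (2022). They also prove that every DAG without v-structures has a CBSP ordering. This is a topological ordering divided into $r$ consecutive cliques, called blocks, in which all parents of a node are parents of the next node of its block.

If $y$ follows $x$ in a block, then any other parent of $y$ precedes $x$ and is adjacent to $x$. So $x\to y$ is covered. This gives $n-r$ covered edges with distinct tails, and all but at most $t$ of them are free. Each node lies on at most two of them, which proves the lower bound.

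*Construction.* Let $d=2\ell+t$. Take a clique $\{v_0,\dots,v_d\}$ and nodes $x_1,\dots,x_d$ with $N(x_i)=\{v_1,\dots,v_i\}$. Then $n=2d+1$ and $r=d+1$, so $n-r=d$. Impose $v_i\to v_{i+1}$ for $2\ell\le i<d$.

Consider first the ordering $v_0,v_1,\dots,v_d,x_1,\dots,x_d$. No edge into $x_i$ is covered, because $v_0$ is a parent of its tail but not of $x_i$. The free edges therefore form the path $v_0\to\dots\to v_{2\ell}$, and $\nu=\ell$.

The ordering $v_1,\dots,v_d,v_0,x_1,\dots,x_d$ is also consistent. Here the $d$ disjoint edges $v_i\to x_i$ are free, so $\nu\ge d$. Both values match the general bounds. ∎

Taking $\ell=1$ gives $\lambda=1$ and $\Lambda=\lfloor n/2\rfloor$. No DAG needs more, since a forest has a vertex cover containing at most half of its nodes. So even the best universal lower bound can miss the true cost by the largest possible factor.

## 4 A Worst-Case Lower Bound

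The approach of Porwal et al. does extend to background knowledge if the lower bound is only required to hold for some consistent DAG. The idea is to use blocks whose nodes can be permuted arbitrarily.

**Definition 12 (Free block ordering).** Let $(B_1,\dots,B_\ell)$ be an ordered partition of the nodes, and put $U_i=B_1\cup\dots\cup B_i$. It is a *free block ordering* if, for every $i$:

- **F1.** $N[B_i]\cap U_i$ is a clique.
- **F2.** Every clause with tail in $B_i$ has a head outside $U_i$.

Let $r_{\mathcal K}$ be the least number of blocks in a free block ordering.

Each maximal clique equals $N[B_i]\cap U_i$ for the last block $B_i$ that it meets, so $r_{\mathcal K}\ge r$. When $\mathcal K$ is empty, a CBSP ordering shows that $r_{\mathcal K}=r$.

**Theorem 13.** *For every instance, $\lceil(n-r_{\mathcal K})/2\rceil\le\Lambda\le n-r_{\mathcal K}$.*

*Proof.* Take a free block ordering with $r_{\mathcal K}$ blocks. By F1 and F2, every ordering of the nodes that refines it gives a consistent DAG. Fix one such ordering. Exchanging two consecutive nodes of a block reverses exactly one edge, so that edge must be cut. There are $n-r_{\mathcal K}$ such edges, and each node lies on at most two. This proves the lower bound.

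For the upper bound, let $D$ be consistent. By Lemma 3 and König's theorem, $D$ has a matching of $\nu(D)$ free edges. Take a topological ordering, and move the head $y$ of each matching edge $x\to y$ to the position immediately after $x$. The ordering remains topological, because $\mathrm{pa}_D(y)=\mathrm{pa}_D(x)\cup\{x\}$.

Make each matched pair a block, and each other node a block of its own. F1 holds because $N[B_i]\cap U_i$ consists of the last node of $B_i$ and its parents. F2 holds because $D$ is consistent and the matching edges are free. Hence $r_{\mathcal K}\le n-\nu(D)$. ∎

Unlike $\lambda$, this bound can be computed efficiently. The proof is in Appendix B.

**Lemma 14.** *The number $r_{\mathcal K}$ can be computed in polynomial time.*

## 5 Multi Node Interventions

Let $\nu_s(D)$ and $\lambda_s$ be the analogues of $\nu(D)$ and $\lambda$ for interventions on at most $s$ nodes. Without knowledge, Porwal et al. (2022) show that $\lambda_s\ge(n-r)/(2s)$. The following proposition transfers the bounds of Theorems 11 and 13 to this setting.

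**Proposition 15.** *For every consistent $D$, $\lceil\nu(D)/s\rceil\le\nu_s(D)\le\lceil\nu(D)/s\rceil+1$.*

*Proof.* If a set of interventions orients $D$, its union covers the free edges. This gives the lower bound.

For the upper bound, properly two-colour the forest of free edges and split a minimum vertex cover by colour. Divide each of the two sets into as few groups of size at most $s$ as possible. This gives at most $\lceil\nu(D)/s\rceil+1$ groups, and each group cuts every free edge that it touches. ∎

For large $s$, Theorem 10 has no analogue unless P = NP. Even the trivial lower bound of one intervention is hard to improve.

**Theorem 16.** *Fix $\varepsilon\in(0,1/2)$ and let $s=\lfloor n^\varepsilon\rfloor$. For split graphs with ancestral constraints, it is NP-hard to distinguish*

$$\lambda_s\le1\qquad\text{from}\qquad\lambda_s\ge(1-\varepsilon)\frac{n-r}{2s}=\Omega(n^{1-\varepsilon}).$$

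*Proof.* Use the instances from the proof of Theorem 8(1). If $\omega=k$, some consistent DAG has at most $4k\le s$ free edges. Properly two-colour their endpoints. One colour class has at most $s$ nodes and cuts all the free edges, so $\lambda_s\le1$.

If $\omega\le\varepsilon k/2$, the instance is $\varepsilon$-intact, and Proposition 15 gives $\lambda_s\ge\lambda/s$. ∎

## 6 Conclusion

In a Markov equivalence class, the single number $n-r$ determines the cost of orienting every DAG up to a factor of two. With ancestral knowledge, the hardest consistent DAG is still governed by a number of this kind. The easiest one can be cheaper by a linear factor, and under standard assumptions its cost admits no useful efficient approximation.

Our hardness results use constraints between non-adjacent nodes, and we do not know whether they extend to direct constraints on general graphs. On a complete graph, direct constraints define a partial order, and the free edges are the consecutive incomparable pairs of a linear extension. There $\lambda$ is within a factor of two of the classical jump number, which is fixed-parameter tractable (McCartin, 2001). An extension of Theorem 8(2) to direct constraints would therefore have to use other graphs.

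## Appendix A: Proof of Lemma 3

Fix a topological ordering of $D'$, and let $x$ be the last node in it whose children in $D$ and $D'$ differ. Every child $c$ of $x$ in $D'$ comes after $x$, so $c$ has the same children in both DAGs. As $x$ is not among them, $x\to c$ in $D$. Hence $\mathrm{ch}_{D'}(x)\subsetneq\mathrm{ch}_D(x)$.

Let $y$ be the first node of $\mathrm{ch}_D(x)\setminus\mathrm{ch}_{D'}(x)$ in a topological ordering of $D$. The edge $x\to y$ is reversed in $D'$. We show that it is free in $D$.

Let $p\in\mathrm{pa}_D(x)$. Both $p$ and $y$ are parents of $x$ in $D'$, so they are adjacent. Since $D$ is acyclic, $p\to y$ in $D$.

Conversely, let $p\in\mathrm{pa}_D(y)$ with $p\ne x$. Then $p$ and $x$ are adjacent. Suppose that $x\to p$ in $D$. By the choice of $y$, also $x\to p$ in $D'$. Then $p$ has the same children in both DAGs, and $D'$ contains the cycle $x\to p\to y\to x$. This is impossible, so $p\in\mathrm{pa}_D(x)$.

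Thus $x\to y$ is covered. Since $D'$ is consistent, every clause with tail $x$ has a head in $\mathrm{ch}_{D'}(x)\subseteq\mathrm{ch}_D(x)\setminus\{y\}$. So the edge is free.

It follows that cutting all free edges distinguishes $D$ from every other consistent DAG. If a free edge is not cut, its reversal is a consistent DAG that is not distinguished from $D$. ∎

## Appendix B: Proof of Lemma 14

For disjoint sets $X$ and $S$, call an ordered partition $(B_1,\dots,B_\ell)$ of $X$ *admissible over $S$* if F1 and F2 hold with $U_i=S\cup B_1\cup\dots\cup B_i$. Let $\mu(X\mid S)$ be the least length of such a partition, or $\infty$ if there is none.

Both conditions on a block depend only on the set of its earlier neighbours, and they remain true if that set shrinks. Blocks are cliques, so $r_{\mathcal K}$ is the sum of $\mu(C\mid\emptyset)$ over the components $C$ of $G$.

*A single clique.* Let $S\subseteq Q$, where $Q$ is a clique. For partitions of $Q\setminus S$ over $S$, F1 is automatic. Put $W_0=Q$ and

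$$W_{j+1}=S\cup\{u\in W_j\setminus S:\ \text{some clause }(u,A)\text{ has }A\subseteq W_j\}.$$

For an admissible partition of length $\ell$, F2 and induction on $j$ give $W_j\subseteq U_{\ell-j}$, where $U_0=S$. So $W_\ell=S$. Conversely, if $\ell$ is least with $W_\ell=S$, then the sets $W_j\setminus W_{j+1}$, listed for $j=\ell-1,\dots,0$, form an admissible partition. This computes $\mu(Q\setminus S\mid S)$ in polynomial time.

*The recurrence.* A *region* is a component of $G$, or a component of $G-Q$ for a maximal clique $Q$. A chordal graph has at most $n$ maximal cliques, and they can be listed in polynomial time, so there are $O(n^2)$ regions. Let $C$ be a region and let $S=N(C)$, which is a clique. We claim that

$$\mu(C\mid S)=\min_Q\Big\{\mu(Q\setminus S\mid S)+\sum_{C'}\mu\big(C'\mid N(C')\big)\Big\}.$$

Here $Q$ ranges over the maximal cliques of $G$ with $S\subsetneq Q\subseteq S\cup C$, and $C'$ ranges over the components of $G[C\setminus Q]$. Since $N(C')\subseteq Q$, each $C'$ is a smaller region. The lemma therefore follows from the claim by dynamic programming.

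For "$\le$", concatenate an optimal partition of $Q\setminus S$ with optimal partitions of the sets $C'$. Every block keeps its set of earlier neighbours, so the result is admissible.

For "$\ge$", take a partition $(B_1,\dots,B_\ell)$ of $C$ that is admissible over $S$. Start with $Q=S$ and scan the blocks in order. *Select* $B_i$, and add it to $Q$, if one of its nodes is adjacent to every node of the current $Q$. By F1, $Q$ remains a clique. We need three facts.

(a) *$B_1$ is selected.* List $S$ first and then the blocks, and let $c$ be the first node of $B_1$. For $z\in S$, take a shortest path from $z$ to $c$ in $G[C\cup\{z\}]$. If it had an interior node, then its latest node would be interior. The two path neighbours of that node would be adjacent by F1, contradicting minimality. So $c$ is adjacent to all of $S$.

(b) *The final $Q$ is a maximal clique of $G$.* By (a), $Q$ meets $C$. A node outside $Q$ that is adjacent to all of $Q$ would therefore lie in $C$, and its block would have been selected.

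(c) *No unselected block $B_j$ has a neighbour in a selected block $B_i$ with $i>j$.* Otherwise, F1 for $B_i$ would make some node of $B_j$ adjacent to all of $Q$ as it stood when $B_i$ was scanned. Then $B_j$ would have been selected.

The selected blocks form a partition of $Q\setminus S$ that is admissible over $S$. Each unselected block is a clique, so it lies in a single $C'$. By (c), all its neighbours in $Q$ precede it. Hence the blocks inside $C'$ form a partition that is admissible over $N(C')$. Counting the blocks proves the claim. ∎

## References

- S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 1997.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.
- G. Borboudakis and I. Tsamardinos. Incorporating causal prior knowledge as path-constraints in Bayesian networks and maximal ancestral graphs. *ICML*, 2012.
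- V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM Journal on Computing* 31, 2001.
- J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 2006.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- D. Choo, T. Gouleakis and A. Bhattacharyya. Active causal structure learning with advice. *ICML*, 2023.
- D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
- *Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables.* arXiv:2612.24476, 2026.
- Z. Fang, R. Zhao, Y. Liu and Y. He. On the representation of causal background knowledge and its applications in causal inference. arXiv:2207.05067, 2022.
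- U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43, 1996.
- A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.
- B. Lin. Constant approximating $k$-clique is W[1]-hard. *STOC*, 2021.
- C. McCartin. An improved algorithm for the jump number problem. *Information Processing Letters* 79, 2001.
- C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- R. H. Möhring, M. Skutella and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33, 2004.
- J. Pearl. *Causality*, second edition. Cambridge University Press, 2009.
- V. Porwal, P. Srivastava and G. Sinha. Universal lower bound for causal structure learning with interventions. arXiv:2111.05070. Earlier version in *AISTATS*, 2022.
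- C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.
- M. Wienöbst, M. Bannach and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR* 24, 2023.
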